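\documentclass{sig-alternate}
\begin{document}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{The Best Greedy Criterion for a Given Combinatorial Market:
An Eigenvalue Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ranking bids by price over the square root of size is the best greedy rule
for combinatorial auctions in which every bundle may be requested. We ask
for the best rule when the admissible bundles are known in advance. Each
such market has a number $\rho$, the eigenvalue of a nonlinear operator.
No deterministic algorithm that sees bids one at a time and decides on them
irrevocably has an approximation ratio below $\rho$, even if it changes its
ranking after every step. With one unit of each good, ranking once by price
over the eigenvector attains $\rho$ exactly. With arbitrary supplies, if
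the market restricts which commodities may be combined but leaves the
quantities free (zero included), a static criterion comes within $100\rho$
of the Linear Programming bound. In other markets static criteria can be far
from optimal. For convex figures of width at least $1$ and diameter at most
$R$, the best ratio of such algorithms is $\Theta(R\sqrt{\log R})$. The
earlier greedy bound was $O(R^{4/3})$.
\end{abstract}

\keywords{Combinatorial Auctions, Greedy Algorithms, Perron--Frobenius Theory}

\section{Auctions in a given market}
\label{sec:market}
Greedy allocation has two standard uses in combinatorial auctions:
\begin{itemize}
\item it supplies the first solution of a branch-and-bound
search~\cite{GL}, and
\item it is the allocation rule of mechanisms that are truthful for
single-minded bidders~\cite{LOS} or have good equilibria~\cite{LB}.
\end{itemize}
In both, the designer must choose a criterion for ranking the bids.

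Suppose $k_j$ units of commodity $j$ are on sale, for $j=1,\ldots,n$. Write
$K=(k_1,\ldots,k_n)$ and $k=\sum_j k_j$. A {\em bundle} is a nonzero vector
$q\leq K$ of natural numbers. A bid $\langle q,p\rangle$ offers a real price
$p>0$ for $q$. A list of bundles, or of bids, is {\em conflict-free} if its
bundles add up to at most $K$. We seek a conflict-free list of bids of
greatest total price.

Gonen and Lehmann~\cite{GL}, extending~\cite{LOS}, proved that ranking by
$p/\sqrt{\sum_j q_j}$ gives a $\sqrt k$-approximation and that no greedy
algorithm does better. They found it surprising that the best criterion is
static, that is, blind to what has already been allocated. Their lower bound
uses a bid for the entire supply, however, and they left open which
criterion suits the auctions that actually occur. A seller usually knows
which bundles can be requested. Plots of land have certain shapes, for
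example, and broadcasters have a known interference graph~\cite{MS}.

We therefore call a supply $K$ together with a nonempty set $D$ of
admissible bundles a {\em market}. An auction in this market is any finite
list of bids for bundles of $D$, repetitions allowed. Two classes of markets
will be central.
\begin{itemize}
\item In a {\em single-unit} market every $k_j$ is $1$ and $D$ is arbitrary.
Every pattern of pairwise conflicts between bundles arises in this way.
\item A {\em free-quantity} market is given by an arbitrary supply and a
family ${\cal S}$ of nonempty sets of commodities, closed under nonempty
subsets. Here $D$ consists of all bundles whose support is in ${\cal S}$.
The market of~\cite{GL} is the one in which ${\cal S}$ contains every
nonempty set.
\end{itemize}

We attach an eigenvalue $\rho$ to each market. It bounds from below the
ratio of every deterministic priority algorithm, a class that includes
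greedy algorithms with dynamic criteria (Theorem~\ref{th:lower}). A static
criterion attains $\rho$ in every single-unit market
(Theorem~\ref{th:single}) and $100\rho$ in every free-quantity market
(Theorem~\ref{th:multi}). The observation of Gonen and Lehmann thus extends,
exactly or up to a constant, to all markets of these two classes. We also
determine the best static ratio in an arbitrary market
(Theorem~\ref{th:static}), where dynamic criteria may be much better.
As an application we settle, up to a constant, the best ratio of priority
algorithms for convex bundles (Theorem~\ref{th:convex}).

Priority algorithms were defined in~\cite{BNR}. The ratio obtained by
ranking on price alone was determined for all independence systems
in~\cite{KH}. Bounds that depend on the conflict graph appear
in~\cite{AADK,YB}. They concern algorithms with a second phase that discards
bids, which fall outside our class. Scaling bids by an eigenvector was used
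in~\cite{CEGP,KSM} for another objective, the overpayment of truthful
procurement auctions. We know of no earlier characterization of the best
ranking for a given market.

\section{Choosing the next bid}
\label{sec:model}
A {\em priority algorithm} knows the market but not the list of bids. At
each step it chooses a total order on all possible bids. It is shown the
first bid of the auction, in this order, that it has not yet seen. It must
then accept or reject that bid for good, and it may accept only if the bid
fits in the remaining supply. Its orders and decisions are deterministic
functions of everything it has seen. We put no limit on its computation.

A {\em static greedy} algorithm uses one order throughout and accepts every
bid that fits. The criteria we propose have the form
\begin{equation}
\label{eq:crit}
r(\langle q,p\rangle)=\frac{p}{w(q)},
\end{equation}
where $w$ is a positive function on $D$. Bids are taken by decreasing $r$,
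with ties broken arbitrarily. For a list $O$ we write $w(O)$ for the sum of
the weights of its members.

The {\em ratio} of an algorithm is the supremum, over all auctions in the
market, of the optimal value divided by the value the algorithm obtains.

\section{What a bundle blocks}
\label{sec:operator}
Two bundles $q$ and $o$ {\em conflict} if $q_c+o_c>k_c$ for some commodity
$c$. A bundle may conflict with another copy of itself. For a function
$w\geq0$ on $D$, define
\[
Bw(q)=\max_O w(O),
\]
where $O$ ranges over the conflict-free lists of admissible bundles, each of
which conflicts with $q$. If every bundle is priced at its weight, $Bw(q)$
is the most that accepting $q$ can exclude. The operator $B$ is monotone,
continuous and positively homogeneous. We put
\[
\rho=\inf_{w>0}\ \max_{q\in D}\frac{Bw(q)}{w(q)}.
\]
The next lemma is a standard piece of nonlinear Perron--Frobenius
theory~\cite{LN}. We include its short proof.

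\begin{lemma}
\label{le:pf}
(a) If $v\geq0$ is nonzero and $Bv\geq\lambda v$, then $\rho\geq\lambda$.

(b) There are a positive $w^*$ with $Bw^*\leq\rho w^*$ and a nonzero
$v\geq0$ with $Bv=\rho v$.
\end{lemma}
\begin{proof}
For (a), take any $w>0$ and let $q$ maximize $v(q)/w(q)$, with maximum $t$.
Then
\[
\lambda t\,w(q)=\lambda v(q)\leq Bv(q)\leq t\,Bw(q).
\]

For (b), split $D$ into the connected components of the conflict relation.
On a component $C$, the function $Bw$ depends only on the values of $w$ on
$C$. If $C$ is one bundle that conflicts with nothing, give it weight $1$
and put $\lambda_C=0$. Otherwise $Bw\neq0$ for every $w$ in the unit simplex
on $C$. Brouwer's theorem, applied to $w\mapsto Bw/\|Bw\|_1$, gives a $w$
with $Bw=\lambda_Cw$ and $\lambda_C>0$. If $w(q)>0$ and $o$ conflicts with
$q$, then $Bw(o)>0$. Hence $w$ is positive on all of $C$.

Let $w^*$ be made of these vectors, and let $v$ agree with $w^*$ on a
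component of largest $\lambda_C$ and vanish elsewhere. This largest value is
at least $\rho$ by definition, and at most $\rho$ by (a).
\end{proof}

\section{Theoretical considerations:\newline the best ratio in a market}
\label{sec:theory}
We begin with the lower bound. As in~\cite{GL}, it uses two auctions that
look alike when the first decision is made. The eigenvector supplies the
prices.

\begin{theorem}
\label{th:lower}
In every market, every priority algorithm has ratio at least $\rho$.
\end{theorem}
\begin{proof}
Take $v$ from Lemma~\ref{le:pf}(b). Among the bids $\langle o,v(o)\rangle$
with $v(o)>0$, let $a=\langle q,v(q)\rangle$ come first in the initial order
of the algorithm. If the algorithm rejects $a$ when shown it first, it
obtains nothing in the auction consisting of $a$ alone.

Suppose it accepts $a$. Let $O$ attain $Bv(q)$, with members of weight zero
left out. Consider the auction made of $a$ and a bid $\langle o,v(o)\rangle$
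for each member $o$ of $O$. The algorithm accepts $a$, and then no other bid
fits. It obtains $v(q)$, while $O$ is worth $\rho\,v(q)$.
\end{proof}

\subsection{One unit of each good}
\begin{theorem}
\label{th:single}
In a single-unit market, if $w>0$ and $Bw\leq\lambda w$, the
criterion~(\ref{eq:crit}) has ratio at most $\lambda$. In particular
$p/w^*(q)$ has ratio exactly $\rho$.
\end{theorem}
\begin{proof}
Let $OP$ be an optimal solution and $GR$ the greedy one. Write
$\langle q^i,p_i\rangle$ for bid $i$ and $r_i$ for $p_i/w(q^i)$. Assign a
bid of $OP$ to itself if it was accepted. Otherwise assign it to an earlier
accepted bid with which it shares a good. The bids assigned to $i$ form a
conflict-free list. Each conflicts with $q^i$ and has criterion at most
$r_i$. Their total price is thus at most
$r_i\,Bw(q^i)\leq\lambda p_i$. Summing over $GR$ proves the first claim. The
second follows from Lemma~\ref{le:pf} and Theorem~\ref{th:lower}.
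\end{proof}

\subsection{Many units}
With several units of a commodity this argument fails. Many small bids may
together exclude a bid that conflicts with none of them, and $B$ does not
see such exclusions. We show that in a free-quantity market they cost only a
constant factor.

For a set $T$ of commodities, let $1_T$ be the bundle with one unit of each
commodity of $T$, and $K_T$ the bundle with all units of each. We abbreviate
$1_{\{c\}}$ and $K_{\{c\}}$ to $1_c$ and $K_c$. The coordinatewise maximum
is written $\vee$, and $q|_J$ is $q$ with all coordinates outside $J$ set to
zero.

Fix a free-quantity market and put $h=Bw^*$, with $h(0)=0$. This function
has three properties.
\begin{enumerate}
\item It is positive on $D$, since $q$ conflicts with $K_c$ for any $c$ in
its support. Also $Bh\leq\rho h$, by applying $B$ to $Bw^*\leq\rho w^*$.
As $K_c$ conflicts with itself, $\rho\geq1$.
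\item It is monotone, since enlarging a bundle preserves its conflicts.
\item For each $q\in D$ there are {\em shares} $a_j\geq0$, indexed by the
support of $q$ and summing to $h(q)$, such that
$h(q|_J)\geq\sum_{j\in J}a_j$ for every subset $J$ of that support. To
obtain them, take a list attaining $Bw^*(q)$ and credit the weight of each
member to one commodity at which it conflicts with $q$.
\end{enumerate}

The next lemma replaces the maximum in $B$ by prices on the commodities. Its
proof combines the alteration rule of~\cite{BKNS} with the use of shares in
rounding, as in~\cite{Feige}.

\begin{lemma}
\label{le:prices}
In a free-quantity market, for each $s\in D$ there is a vector $y\geq0$ such
that $y\cdot K\leq16\rho\,h(s)$ and $y\cdot o\geq h(o)$ for every $o\in D$
that conflicts with $s$.
\end{lemma}
\begin{proof}
Consider a list of admissible bundles $o^i$ that conflict with $s$, and
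coefficients $x_i\geq0$ with $\sum_ix_io^i\leq K$. By Linear Programming
duality and property~1, it suffices to show
\begin{equation}
\label{eq:round}
\sum_ix_ih(o^i)\leq16\,Bh(s).
\end{equation}
Repeating bundles if necessary, we assume $x_i\leq1$.

Select each $i$ independently with probability $x_i/8$. A selected $i$
{\em keeps} a commodity $j$ of its support if the other selected bundles
that request at least $o^i_j$ units of $j$ request at most $k_j/2$ units of
$j$ in total.

The kept quantities fit in the supply. This is clear if $j$ has one keeper.
If it has several, look at one with the smallest request. The others request
at most $k_j/2$ together, and its own request is no larger than that.

The expected demand for $j$ from the other selected bundles is at most
$k_j/8$. By Markov's inequality, given that $i$ is selected, it fails to
keep $j$ with probability at most $1/4$.

Choose in advance a commodity $c(i)$ at which $o^i$ conflicts with $s$.
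Discard a selected $i$ that does not keep $c(i)$, and restrict every other
selected bundle to the commodities it keeps. The restricted bundles are
admissible, since ${\cal S}$ is closed under subsets. They conflict with $s$
and form a conflict-free list, so their total $h$-weight is at most $Bh(s)$.

For each $j$ in the support of $o^i$, the probability that $i$ is selected
and keeps both $j$ and $c(i)$ is at least $x_i/16$. By property~3, the
expected weight contributed by $i$ is at least $x_ih(o^i)/16$. This
proves~(\ref{eq:round}).
\end{proof}

The {\em Linear Programming bound} of an auction is the best value
obtainable when each bid may be accepted to any extent between $0$ and $1$.
It is at least the optimal value.

\begin{theorem}
\label{th:multi}
Every free-quantity market has a criterion of the form~(\ref{eq:crit}) such
that, in every auction, the Linear Programming bound is at most $100\rho$
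times the greedy value. The criterion can be constructed and evaluated in
time polynomial in $n$, $|{\cal S}|$ and $\log k$.
\end{theorem}
\begin{proof}
We obtain the weights from a system of linear inequalities with a parameter
$\lambda$. For each $S\in{\cal S}$ the unknowns are two numbers
$u_S,f_S\geq1$ and two nonnegative price vectors $y^S,z^S$. We require
\begin{equation}
\label{eq:budget}
y^S\cdot K\leq\lambda f_S,\qquad z^S\cdot K\leq\lambda u_S.
\end{equation}
For all $S,T\in{\cal S}$ and $c\in S$ with $T\cup\{c\}\in{\cal S}$, we also
require
\begin{equation}
\label{eq:y}
u_T\leq y^S\cdot(1_T\vee1_c),\quad f_T\leq y^S\cdot(K_T\vee1_c),
\end{equation}
\begin{equation}
\label{eq:z}
u_T\leq z^S\cdot(1_T\vee K_c),\quad f_T\leq z^S\cdot(K_T\vee K_c).
\end{equation}

The system is solvable for $\lambda\geq16\rho$. Take $u_S=h(1_S)$ and
$f_S=h(K_S)$. Let $y^S$ and $z^S$ be the vectors that Lemma~\ref{le:prices}
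gives for $s=K_S$ and $s=1_S$ respectively. The bundles in~(\ref{eq:y})
conflict with $K_S$ at $c$, and those in~(\ref{eq:z}) conflict with $1_S$ at
$c$. Both pairs of inequalities therefore follow from the monotonicity of
$h$. Scaling all unknowns gives $u_S,f_S\geq1$.

Constant weights show that $\rho\leq k$. A binary search over multiples of
$1/2$ thus finds, in polynomial time, a solution with
$\lambda\leq16\rho+1/2\leq16.5\rho$. Fix such a solution, and put
$f_\emptyset=0$ and $y^\emptyset=0$.

For a bundle $q$ with support $S(q)$, let $Z(q)$ be a random set that
contains each $j$ independently with probability $q_j/k_j$. The weight we
propose is
\begin{equation}
\label{eq:weight}
w(q)=u_{S(q)}+{\rm E}\,f_{Z(q)}.
\end{equation}
The first term accounts for the large bids that even a single unit may
exclude. The second treats a request for a fraction of a commodity as the
same chance of taking all of it. The expectation is a sum of at most
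$|{\cal S}|+1$ terms. We also attach to $q$ the price vector
\[
\pi^q=4z^{S(q)}+6\,{\rm E}\,y^{Z(q)}.
\]
By~(\ref{eq:budget}),
\begin{equation}
\label{eq:cost}
\pi^q\cdot K\leq6\lambda\,w(q).
\end{equation}

We claim that if a bundle $o\in D$ cannot be added to a conflict-free list
$G$, then
\begin{equation}
\label{eq:cover}
\sum_{q\in G}\pi^q\cdot o\geq w(o).
\end{equation}
Let $g$ be the sum of $G$, and choose $c$ with $o_c+g_c>k_c$. Both $o_c$ and
$g_c$ are positive. Note that ${\rm E}\,K_{Z(o)}=o$.

Suppose first that $o_c>k_c/2$. Then the vectors $1_{S(o)}\vee K_c$ and
${\rm E}\,(K_{Z(o)}\vee K_c)$ are each at most $2o$. By~(\ref{eq:z}),
$w(o)\leq4z^S\cdot o$ whenever $c\in S$. Some $q$ in $G$ has $c\in S(q)$,
and its term alone gives~(\ref{eq:cover}).

Suppose now that $o_c\leq k_c/2$, so that $g_c>k_c/2$. We have
$1_{S(o)}\vee1_c\leq o$ and ${\rm E}\,(K_{Z(o)}\vee1_c)\leq2o$.
By~(\ref{eq:y}), $w(o)\leq3y^S\cdot o$ whenever $c\in S$. Since $Z(q)$
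contains $c$ with probability $q_c/k_c$,
\[
\sum_{q\in G}\pi^q\cdot o\ \geq\
6\sum_{q\in G}\frac{q_c}{k_c}\cdot\frac{w(o)}{3}\ \geq\ w(o).
\]
The claim is proved.

Run the greedy algorithm with the weights~(\ref{eq:weight}), and use the
notation of Theorem~\ref{th:single}. Let $\beta$ be the greedy value and put
\[
\pi=\sum_{i\in GR}r_i\,\pi^{q^i}.
\]
By~(\ref{eq:cost}), $\pi\cdot K\leq6\lambda\beta$. A rejected bid $l$ could
not be added to the bids accepted before it, all of which have
$r_i\geq r_l$. By~(\ref{eq:cover}),
$\pi\cdot q^l\geq r_lw(q^l)=p_l$. For any fractional allocation $x$ it
follows that
\[
\sum_lx_lp_l\leq\beta+\sum_{l\notin GR}x_l\,\pi\cdot q^l
\leq\beta+\pi\cdot K\leq(1+6\lambda)\beta.
\]
Finally, $1+6\lambda\leq1+99\rho\leq100\rho$.
\end{proof}

The last step is a dual-fitting argument, of the kind applied to greedy
auctions in~\cite{Krysta}. We have not tried to optimize the constant.
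Together with Theorem~\ref{th:lower}, the two upper bounds give our main
conclusion.

\begin{corollary}
In every single-unit market, a static greedy algorithm is optimal among all
priority algorithms. In every free-quantity market, one is optimal up to a
factor of $100$.
\end{corollary}

\subsection{Other markets}
For static algorithms we can give an exact answer in every market. A
{\em contest} is a pair $(G,O)$ of conflict-free sublists of one list of
admissible bundles, such that $G$ is nonempty and no member of
$O\setminus G$ can be added to $G$. Up to relabeling there are finitely many
contests. Put
\[
\sigma(w)=\max_{(G,O)}\frac{w(O)}{w(G)}.
\]
For constant $w$ this is the quantity studied in~\cite{KH}.

\begin{theorem}
\label{th:static}
In every market, the infimum of the ratios of static greedy algorithms is
$\inf_{w>0}\sigma(w)$.
\end{theorem}
\begin{proof}
Use the criterion~(\ref{eq:crit}). For each $\tau>0$, the bids of $GR$ and
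of $OP$ with $r>\tau$ form a contest, unless both lists are empty. The
weight of the second list is thus at most $\sigma(w)$ times that of the
first. Integrating over $\tau$ turns weights into prices, so the ratio is at
most $\sigma(w)$.

Conversely, take any static order with finite ratio $\lambda$. We first show
that each nonempty $X\subseteq D$ carries a nonzero function $w_X\geq0$ with
\begin{equation}
\label{eq:contest}
w_X(O)\leq\lambda\,w_X(G)
\end{equation}
for all contests whose bundles lie in $X$. Let $b=\langle s,1\rangle$ be the
last of the bids $\langle q,1\rangle$ with $q\in X$. Put $w_X(s)=1$. For any
other $q\in X$, let $w_X(q)$ be the infimum of the prices $p$ such that
$\langle q,p\rangle$ precedes $b$. This infimum is at most $1$.

Given a contest, price every copy of $s$ at $1$. Price the other members of
$G$ arbitrarily close to their weights, so that they precede $b$. Price the
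other members of $O\setminus G$ just below their weights, so that they
follow $b$, and omit those of weight zero. In this auction the algorithm
returns $G$, up to exchanging identical bids. In the limit we
get~(\ref{eq:contest}).

Now let $X_0=D$, and let $X_{t+1}$ be the set of zeros of $w_{X_t}$ in
$X_t$, until this set is empty. Extend each function by zero and put
$w=\sum_t\epsilon^tw_{X_t}$, which is positive. For a given contest, take
the last $X_t$ that contains all its bundles. Some bundle of the contest has
positive weight under $w_{X_t}$, so $w_{X_t}(G)>0$ by~(\ref{eq:contest}). As
$\epsilon\to0$, the quotient $w(O)/w(G)$ tends to
$w_{X_t}(O)/w_{X_t}(G)\leq\lambda$.
\end{proof}

The corollary does not extend to all markets. Sell two units of each of
$n\geq2$ commodities, and admit only the bundles $1_j$ and the bundle $e$
with one unit of every commodity. Two copies of $e$ exclude two copies of
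every $1_j$, and two copies of one $1_j$ exclude two copies of $e$. Hence
\[
\sum_jw(1_j)\leq\sigma(w)\,w(e),\qquad w(e)\leq\sigma(w)\,w(1_j),
\]
and every static greedy algorithm has ratio at least $\sqrt n$.

A dynamic algorithm can accept the highest bid for $e$, if there is one, and
then take the bids for single units by decreasing price. It obtains the
highest bid for every requested bundle, while an optimal solution contains
at most two bids for each. Its ratio is at most $2$. The gap is of order
$\sqrt k$, which by~\cite{GL} is the largest possible.

\section{Three markets}
\label{sec:examples}
\subsection{Graphs}
Take a connected triangle-free graph with at least three vertices and $m$
edges. Let the goods be the edges, and admit for each vertex the set of
edges at that vertex. The neighbors of a vertex $x$ are pairwise compatible,
so
\[
Bw(x)=\max\Bigl(w(x),\sum_{y\sim x}w(y)\Bigr).
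\]
By Lemma~\ref{le:pf}, $\rho$ is the largest eigenvalue $\lambda_1$ of the
adjacency matrix. The best ratio of a priority algorithm is therefore
exactly $\lambda_1$, and it is attained by dividing prices by the Perron
vector. In this market the $\sqrt k$ guarantee of~\cite{LOS,GL} yields
$\lambda_1\leq\sqrt m$, which is Nosal's inequality~\cite{Nosal}.

\subsection{A comb}
Take $d$ disjoint {\em teeth} of $d$ goods each, and a {\em spine} made of
one good from each tooth. Admit all nonempty subsets of a tooth or of the
spine. Here $k=d^2$. A criterion that increases with price and looks only at
price and size has ratio at least $d$: bid slightly more than $1$ for the
spine and $1$ for each tooth.

Give mass $d$ to the goods of the spine and mass $1$ to the others, and let
$w(X)$ be the square root of the mass of $X$. A tooth has mass at most $2d$
and the total mass is at most $2d^2$. At most $|X|$ disjoint bundles meet
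$X$. If $X$ lies in the spine, Cauchy--Schwarz gives
\[
Bw(X)\leq\sqrt{2d^2|X|}=\sqrt{2d}\;w(X).
\]
If $X$ lies in a tooth, the subsets of that tooth contribute at most
$\sqrt{2d|X|}\leq\sqrt{2d}\,w(X)$. At most one subset of the spine is added,
of weight at most $d$, and only when $w(X)\geq\sqrt d$. Thus
$\rho\leq(1+\sqrt2)k^{1/4}$, whereas the square-root criterion has ratio
$k^{1/2}$.

\subsection{Convex figures}
Babaioff and Blumrosen~\cite{BB} studied bids for compact convex figures in
the plane, with width at least $1$ and diameter at most $R$. Two figures
conflict when their interiors meet. Their greedy algorithm has ratio
$O(R^{4/3})$.

This market is infinite, but any finite family of figures is a single-unit
market, with a good for each conflicting pair and a private good for each
figure. Theorems~\ref{th:lower} and~\ref{th:single} apply through such
families.

\begin{theorem}
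\label{th:convex}
For convex figures of width at least $1$ and diameter at most $R$, where
$R\geq2$, the criterion~(\ref{eq:crit}) with
\[
w(X)={\rm width}(X)+\frac{\sqrt{\ln R}}{R}\,{\rm area}(X)
\]
has ratio $O(R\sqrt{\log R})$. Every priority algorithm has ratio
$\Omega(R\sqrt{\log R})$.
\end{theorem}
\begin{proof}
A convex figure contains the convex hull of a diameter and of its extreme
points on both sides of that diameter. Its area is therefore at least half
the product of its width and its diameter. If $X$ has area $A$ and perimeter
$P$, it follows that $P\leq\pi\,{\rm diam}(X)\leq2\pi A$.

Let $Y_1,Y_2,\ldots$ have disjoint interiors and meet $X$. They lie in a
disc of radius $2R$, so their areas sum to at most $4\pi R^2$. To bound
their widths, give density $1/\max(1,t)$ to the points at distance $t\leq R$
from $X$. On $Y_i$ this density is at least $1/{\rm diam}(Y_i)$, so $Y_i$
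has mass at least half its width. By Steiner's formula the total mass is
\[
A+\int_0^R\frac{P+2\pi t}{\max(1,t)}\,dt=O(A\ln R+R).
\]
Hence
\[
\sum_iw(Y_i)=O(A\ln R+R\sqrt{\ln R})=O(R\sqrt{\ln R})\,w(X),
\]
and Theorem~\ref{th:single} gives the upper bound.

For the lower bound we may assume $R$ is large. Let $\Delta$ be the open
disc of radius $R/2$ about the origin. For each point $x$ of the lattice
$\frac14{\bf Z}^2$ in $\Delta$, take the angle of $60$ degrees at $x$ whose
bisector points to the origin (in any direction if $x=0$). Cut it into
$\lfloor R/4\rfloor$ equal angles. In each, place the isosceles triangle
with apex $x$ and height $R/2$ that fills the angle. These {\em long}
triangles are admissible, since their bases have length at least $2$.

On the axis of a long triangle, consider the segment at distance between
$R/8$ and $R/4$ from the apex. By the law of cosines it lies within $0.4R$
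of the origin. Use coordinates in which this segment lies on the horizontal
axis. For points $(a,0)$ of the segment spaced $8$ apart, and for
$t=4,8,16,\ldots$ up to $R/20$, take the {\em short} triangle with vertices
\[
(a,0),\quad(a+4,t),\quad(a+8,t).
\]
It lies in $\Delta$ and has width $4t/\sqrt{t^2+64}\geq1$. Different values
of $a$ use different vertical strips. For a fixed $a$, different values of
$t$ use different angles at $(a,0)$. Each long triangle thus conflicts with
$\Omega(R\log R)$ short triangles that have disjoint interiors.

A short triangle contains a disc of radius $1/3$, and so has a lattice point
in its interior. It conflicts with the $\lfloor R/4\rfloor$ long triangles
at that point, which also have disjoint interiors.

On this finite family let $v$ be $1$ on the short triangles and
$\sqrt{\ln R}$ on the long ones. Then $Bv\geq\Omega(R\sqrt{\log R})\,v$.
Lemma~\ref{le:pf}(a) and Theorem~\ref{th:lower} complete the proof.
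\end{proof}

The weight in Theorem~\ref{th:convex} increases under inclusion. With the
critical payments of~\cite{LOS}, the rule is therefore truthful for
single-minded bidders.

\section{Practical considerations for \\ branch-and-bound}
\label{sec:pract}
The weights are computed once for a market and serve all its auctions. In a
single-unit market, the conditions $Bw\leq\lambda w$ are linear inequalities
in $w$, polynomially many if the bundles have bounded size. In
Theorem~\ref{th:multi} the family ${\cal S}$ must be listed in full, subsets
included, so that construction suits markets in which a bid names few
commodities. The supplies may be very large. The greedy pass then also
produces an upper bound, $\beta+\pi\cdot K$, without solving a linear
program for the auction at hand.

These guarantees concern the first solution found. They do not imply that a
static order is good for the whole search, and in fact it need not be. In
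the next statement prices are integers, and a node is pruned when its Linear
Programming bound is less than the best known value plus one. The parity
obstruction in the proof goes back to~\cite{Jeroslow}. Other separations
between branching rules appear in~\cite{DDMS}.

\begin{proposition}
There are auctions with four commodities and $N$ bids, for arbitrarily large
$N$, that branch-and-bound solves with $O(N^2)$ nodes under a suitable
dynamic choice of bids, but on which every fixed order needs $2^{\Omega(N)}$
nodes.
\end{proposition}
\begin{proof}
For $1\leq i,j\leq m$ put $a_i=(2,2m+2i)$ and
\[
t_j=a_1+\cdots+a_{j-1}+a_j/2.
\]
The subset sums of the $a_i$ take $O(m^3)$ values, with coordinates at most
$4m^2$. Let $t$ be the most frequent one. Sell $10m^2$ units of each
commodity. There are $m$ {\em left} bids for $(a_i,0,0)$, $m$ {\em right}
bids for $(0,0,a_i)$, and $2m$ {\em large} bids for $K-(t_j,t)$ and
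$K-(t,t_j)$. Each offers one per unit requested. A final bid offers $k-1$
for everything. A fractional allocation has value $k$ exactly when it avoids
the final bid and sells every unit.

The dynamic search first obtains $k-1$ from the final bid. It then rejects
that bid and decides all the large bids. No two of them fit together, so
this takes $O(m^2)$ nodes. If none is accepted, the supply cannot be
exhausted and the node is pruned. If $K-(t_j,t)$ is accepted, value $k$
requires $\sum_ix_ia_i=t_j$ on the left bids. The first coordinate gives
$\sum_ix_i=j-1/2$, and the second is the least possible under this
condition. Hence $x=(1,\ldots,1,1/2,0,\ldots,0)$, and branching on left bid
$j$ prunes both children. The other large bids are symmetric.

In a fixed order, take an initial segment that contains all but three of the
left and right bids. Two of those three are on the same side, say left bids
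$i<j$. For each set of right bids with sum $t$, combine this set with
$K-(t_j,t)$ and the vector $x$ above. The result has value $k$ and is
integral on the segment, so no node leading to it within the segment is
pruned. At most one right bid lies outside the segment, so we obtain
$\Omega(2^m/m^3)$ different nodes. Discarding bids that no longer fit does
not remove left bid $j$, because $a_i+a_j/2\geq a_j$.
\end{proof}

\section{Conclusions and further work}
\label{sec:conc}
One eigenvalue determines the best worst-case ratio of deterministic
priority algorithms, exactly in single-unit markets and up to a constant in
free-quantity markets. In both classes a static criterion suffices. Our
lower bounds do not cover randomized algorithms or algorithms that inspect
all bids before deciding, and we have run no experiments. Three questions
remain:
\begin{itemize}
\item Is a static criterion exactly optimal in every free-quantity market?
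\item Can a criterion within a constant of $\rho$ be computed efficiently
when only the maximal sets of ${\cal S}$ are listed?
\item What determines the best dynamic ratio in a market that caps the
quantities? The algorithms of~\cite{BKV} show that dynamic prices are
powerful when the caps are small.
\end{itemize}

\begin{thebibliography}{99}
\bibitem{AADK}
K.~Akcoglu, J.~Aspnes, B.~DasGupta, and M.-Y. Kao.
Opportunity cost algorithms for combinatorial auctions.
In {\em Computational Methods in Decision-Making, Economics and Finance}.
Kluwer, 2002.

\bibitem{BB}
M.~Babaioff and L.~Blumrosen.
Computationally-feasible truthful auctions for convex bundles.
{\em Games and Economic Behavior}, 63(2):588--620, 2008.

\bibitem{BKNS}
N.~Bansal, N.~Korula, V.~Nagarajan, and A.~Srinivasan.
Solving packing integer programs via randomized rounding with alterations.
{\em Theory of Computing}, 8:533--565, 2012.

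\bibitem{BNR}
A.~Borodin, M.~N. Nielsen, and C.~Rackoff.
(Incremental) priority algorithms.
{\em Algorithmica}, 37(4):295--326, 2003.

\bibitem{BKV}
P.~Briest, P.~Krysta, and B.~V\"ocking.
Approximation techniques for utilitarian mechanism design.
{\em SIAM Journal on Computing}, 40(6):1587--1622, 2011.

\bibitem{CEGP}
N.~Chen, E.~Elkind, N.~Gravin, and F.~Petrov.
Frugal mechanism design via spectral techniques.
In {\em Proc. FOCS}, 2010.

\bibitem{DDMS}
S.~S. Dey, Y.~Dubey, M.~Molinaro, and P.~Shah.
A theoretical and computational analysis of full strong-branching.
arXiv:2110.10754, 2021.

\bibitem{Feige}
U.~Feige.
On maximizing welfare when utility functions are subadditive.
{\em SIAM Journal on Computing}, 39(1):122--142, 2009.

\bibitem{GL}
R.~Gonen and D.~Lehmann.
Optimal solutions for multi-unit combinatorial auctions: Branch and bound
heuristics.
In {\em Proc. ACM Conference on Electronic Commerce}, 2000.

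\bibitem{Jeroslow}
R.~G. Jeroslow.
Trivial integer programs unsolvable by branch-and-bound.
{\em Mathematical Programming}, 6:105--109, 1974.

\bibitem{KSM}
D.~Kempe, M.~Salek, and C.~Moore.
Frugal and truthful auctions for vertex covers, flows and cuts.
In {\em Proc. FOCS}, 2010.

\bibitem{KH}
B.~Korte and D.~Hausmann.
An analysis of the greedy heuristic for independence systems.
{\em Annals of Discrete Mathematics}, 2:65--74, 1978.

\bibitem{Krysta}
P.~Krysta.
Greedy approximation via duality for packing, combinatorial auctions and
routing.
In {\em Proc. MFCS}, 2005.

\bibitem{LOS}
D.~Lehmann, L.~I. O'Callaghan, and Y.~Shoham.
Truth revelation in approximately efficient combinatorial auctions.
{\em Journal of the ACM}, 49(5):577--602, 2002.

\bibitem{LN}
B.~Lemmens and R.~Nussbaum.
{\em Nonlinear Perron--Frobenius Theory}.
Cambridge University Press, 2012.

\bibitem{LB}
B.~Lucier and A.~Borodin.
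Price of anarchy for greedy auctions.
In {\em Proc. SODA}, 2010.

\bibitem{MS}
P.~Milgrom and I.~Segal.
Clock auctions and radio spectrum reallocation.
{\em Journal of Political Economy}, 128(1):1--31, 2020.

\bibitem{Nosal}
E.~Nosal.
Eigenvalues of graphs.
Master's thesis, University of Calgary, 1970.

\bibitem{YB}
Y.~Ye and A.~Borodin.
Elimination graphs.
{\em ACM Transactions on Algorithms}, 8(2), 2012.
\end{thebibliography}

\end{document}
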